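# Statistical Inference for Cell Type Deconvolution with an Unknown Gene Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard errors for dependent observations are usually computed from a known dependency graph. In cell type deconvolution the observations are genes, and their graph is unknown. We determine how much data a standard error then requires. Suppose that each of $G$ genes depends on at most $s$ others and that dependence inflates the variance by a factor of order $\kappa$. Put $d=s/\kappa$. With $N$ bulk samples, $M$ reference individuals and polynomially many genes, the minimax relative error for the variance of an estimated proportion is of order
$$\{M+N\log(ed)/d^2\}^{-1/2}.$$
This rate does not involve $G$. It is attained under fourth moment conditions, without selecting any gene pairs. In large cohorts, intervals around the estimate can have both nominal coverage and oracle length exactly when the rate tends to zero. For bounded degree it suffices that $N\to\infty$, however slowly, even when the network cannot be recovered. We also obtain the minimax rate for standard errors in linear regression with auxiliary outcomes.

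## 1. Introduction

Many regressions are run on units that are not independent. The point estimate often survives the dependence, but the usual standard error does not, and most corrections require the analyst to say which units are related. When this is unknown, it has to be learned from other outcomes measured on the same units. We ask how many such outcomes are needed.

Cell type deconvolution cannot avoid this question. The bulk expression $y_i\in\mathbb R^G$ of individual $i$ is regressed on a matrix $U\in\mathbb R^{G\times K}$ of cell type profiles, and the normalized coefficients estimate the cell type proportions. The units are genes, which are co-expressed along an unknown network.

Xie, Gui and Wang (2022) introduced the estimator MEAD, which allows for a noisy reference and for platform effects. They established asymptotic normality for networks of bounded degree, and singled out variance estimation as the main remaining difficulty. Their sandwich formula uses gene pairs selected by multiple testing, and the resulting interval has no coverage guarantee. Cai et al. (2022) treat $U$ as known and threshold estimated covariances instead.

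Three features make the problem hard.

First, the variance we need belongs to the part of the noise in the column space of $U$. The fitted coefficients absorb exactly this part. A sandwich formula that includes every gene pair returns zero.

Second, screening $G^2$ pairs is expensive. For thresholding (Bickel and Levina, 2008), the consistency condition of Bai, Choi and Liao (2024) becomes $N\gg s^2\log G$ in our notation, with exponential tails and bounded variance inflation. DellaVigna et al. (2026) choose a threshold that minimizes the bias when selection errors are not negligible. They also show that some restriction such as sparsity is necessary. To our knowledge the optimal rate has not been determined.

Third, each individual has its own noise covariance, which depends on its unknown proportions. Ordinary residuals also contain reference and platform errors that are shared by all individuals.

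Our main result is that the effective number of replicates for estimating the variance of MEAD is
$$\nu=M+\frac{N\log(ed)}{d^2}.\tag{1}$$
For this purpose one reference individual is worth about $d^2/\log(ed)$ bulk samples. For fixed $M$ and bounded variance inflation, the condition $N\gg s^2/\log(es)$ is necessary and sufficient. Under it we construct intervals with asymptotically exact coverage. Without it no method gives a uniformly consistent standard error.

A second contribution applies beyond deconvolution. Theorem 1 gives the minimax rate for the variance of a regression coefficient when $N$ independent outcomes share an unknown sparse dependence structure.

The closest mathematical precedent is the estimation of an empirical null by Fourier methods (Jin and Cai, 2007). If the $G^2$ sample covariances were independent Gaussian variables, the sharp rate of Kotekal and Gao (2024) would suggest ours for $\kappa=1$. However, these statistics are computed from only $NG$ numbers, and their null distribution is unknown. For the upper bound we replace the characteristic function by a product, a device used by McLeish (1974) to prove central limit theorems. For the lower bound we combine moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with a Lindeberg replacement over the edges of the network.

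## 2. Model Setup

### 2.1 The data and the MEAD estimator

Fix the number $K\ge2$ of cell types, and let $M\geq2$. Following Xie, Gui and Wang (2022), we observe
$$\begin{aligned}\text{Target data: }&\quad y_i=\Lambda U\beta_i+\xi_i,&&i=1,\dots,N,\\ \text{Reference data: }&\quad Z_j=U+E_j,&&j=1,\dots,M.\end{aligned}$$
Here $\Lambda=\operatorname{diag}(\lambda_g)$ contains the cross-platform ratios, and $p_i=\beta_i/\|\beta_i\|_1$ is the vector of proportions. The rows of $U$, $Z_j$ and $E_j$ are written as column vectors $\mu_g$, $z_{jg}$ and $e_{jg}$. We take the reference scale factors as known. Fixed gene weights can be absorbed by rescaling genes.

Let $\Omega=U^\top U/G$, and let $\hat U$ be the average of the $Z_j$, with rows $\hat\mu_g$. The unconstrained MEAD estimator is
$$\hat\Omega=\frac{\sum_{j\ne j'}Z_j^\top Z_{j'}}{GM(M-1)},\qquad \hat\beta_i=\hat\Omega^{-1}\hat U^\top y_i/G,\qquad \hat p_i=\frac{\hat\beta_i}{\mathbf 1^\top\hat\beta_i}.$$

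We study one proportion $p_{1k}$. Let $u_1,\dots,u_K$ be the standard basis of $\mathbb R^K$, and put
$$\phi_g(\beta)=\hat\mu_gy_{1g}-\frac{\sum_{j\ne j'}z_{jg}z_{j'g}^\top\beta}{M(M-1)},\qquad v=\frac{\Omega^{-1}(u_k-p_{1k}\mathbf 1)}{\mathbf 1^\top\beta_1}.$$
Our estimand is the asymptotic variance of $\sqrt G(\hat p_{1k}-p_{1k})$:
$$\sigma^2=\frac1G\operatorname{Var}\Big(\sum_gv^\top\phi_g(\beta_1)\Big).$$

### 2.2 Assumptions

Throughout, $C_0$ is a fixed constant that is sufficiently large in terms of $K$.

**Assumption 1 (Homogeneous population).** The $\lambda_g$ are independent with mean one. The $E_j$ are centered, mutually independent, and independent of $(\Lambda,\xi_1,\dots,\xi_N)$. Given $\Lambda$, the $\xi_i$ are centered and independent. For $g\ne h$ there is a symmetric $K\times K$ matrix $\Gamma_{gh}$ with
$$\operatorname{Cov}(e_{jg},e_{jh})=\Gamma_{gh},\qquad \operatorname{Cov}(\xi_{ig},\xi_{ih}\mid\Lambda)=\lambda_g\lambda_h\,\beta_i^\top\Gamma_{gh}\beta_i .$$

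These identities hold when all individuals come from one population and measurement errors are uncorrelated across genes. Symmetry holds, for example, when different cell types vary independently.

**Assumption 2 (Dependence across genes).** There are an integer $s\ge1$ and a number $\kappa\in[1,s]$ such that:

a. Some unknown graph of maximum degree at most $s$ is a dependency graph for the variables $(\lambda_g,(\xi_{ig})_i,(e_{jg})_j)$. That is, disjoint gene sets with no edge between them are independent.

b. Let $x$ be any $\operatorname{vec}(E_j)$ or, conditionally on $\Lambda$, any $\xi_i$. Its entries have fourth moments at most $C_0$, and for every matrix $H$,
$$\|\operatorname{Cov}(x)\|_{\rm op}\le C_0\kappa,\qquad \operatorname{Var}(x^\top Hx)\le C_0\kappa^2\|H\|_F^2 .$$

**Remark 1.** A centered vector with bounded fourth moments and a dependency graph of degree $s$ always satisfies the displayed bounds with $\kappa=s$, after enlarging $C_0$. Indeed, each entry is correlated with $O(s)$ entries, and each product $x_gx_h$ with $O(s^2)$ products. Smaller values of $\kappa$ describe weaker edges. If Gaussian genes have $s$ neighbors with correlation $\rho\ge1/s$, then $\kappa\asymp s\rho$. So $d=s/\kappa$ is roughly the reciprocal of a typical correlation.

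For vectors $b_1,\dots,b_{K+1}\in\mathbb R^K$ define
$$c_i=(-1)^i\det(b_j:j\ne i),\qquad Q=\sum_ic_i^2\,b_ib_i^\top .\tag{2}$$
Then $\sum_ic_ib_i=0$. We identify symmetric matrices with vectors in $\mathbb R^D$, $D=K(K+1)/2$, through an orthonormal basis, and write $\gamma_{gh}$ for the vector representing $\Gamma_{gh}$. Take $n=\lfloor N/(K+1)\rfloor\ge D$ fixed disjoint blocks $I_1,\dots,I_n$ of $K+1$ target individuals. Let $q_a\in\mathbb R^D$ represent the matrix $Q$ formed from $(\beta_i)_{i\in I_a}$.

**Assumption 3 (Design).**

a. $|\lambda_g|\le C_0$, $\|\mu_g\|\le C_0$ and $\Omega\succeq I/C_0$.

b. The $\beta_i$ are non-negative, with $1/C_0\le\|\beta_i\|_1\le C_0$.

c. $S=n^{-1}\sum_aq_aq_a^\top\succeq I/C_0$.

**Remark 2.** Part c asks that the proportions vary across individuals. If $b_1=b_2$ and $b_2,\dots,b_{K+1}$ form a basis, then $Q$ is a positive multiple of $b_1b_1^\top$. Hence the matrices $Q$ arising from the open simplex span $\mathbb R^D$. Since $Q$ is a polynomial in the $b_i$, part c holds for a suitable $C_0$, with probability tending to one, when the $\beta_i$ are i.i.d. with a density on the simplex.

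**Assumption 4 (Non-collapsing variance).** $\sigma^2\ge\kappa/C_0$.

Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–4. The quantities $N,M,s,\kappa$ may be bounded or may grow with $G$, subject to
$$G/\kappa\to\infty,\qquad G/\kappa\ge(N+M)^{3/2}+Md^2 .\tag{3}$$
Constants $c,C,C_1$ depend only on $K$ and $C_0$. All $O_p$ and $o_p$ statements are uniform over $\mathcal P$.

## 3. Variance Estimation

### 3.1 Estimation without selecting gene pairs

For $\tau\ge1$, $t=\sqrt{\tau/n}$ and $x\in\mathbb R^n$, define the *product statistic*
$$\Psi(x)=\frac1n\sum_{a=1}^nx_a-\frac1{nt}\operatorname{Im}\prod_{a=1}^n(1+\mathrm itx_a),\qquad \mathrm i=\sqrt{-1}.$$
It is affine in each coordinate. So for independent $x_a$ of any distribution, $\mathbb E\Psi(x)=\Psi(\mathbb Ex)$. If the $x_a$ have a small common mean $\gamma$, this is approximately
$$\gamma-\frac{\sin(\sqrt{n\tau}\,\gamma)}{\sqrt{n\tau}} .$$
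This function is cubic at zero, so it ignores the tiny covariance that fitting spreads over all gene pairs. It also stays within $(n\tau)^{-1/2}$ of $\gamma$, which is at most the noise level of a single pair. The noise in the individual pairs cancels when we sum over them.

We first apply this idea to ordinary regression. Let $y_i=U\beta_i+\xi_i$ for $i\le N$, where $U$ is known and satisfies Assumption 3a, and the $\beta_i$ are arbitrary. The $\xi_i$ are independent and centered, have a common covariance $\Sigma$, and satisfy Assumption 2. Up to a known factor, the variance of a least squares coefficient is $V=w^\top\Sigma w/G$ for a known $w\in[-1,1]^G$. With least squares residuals $r_i$ and $n=N$, put
$$\hat V=\frac1G\sum_{g,h}w_gw_h\,\Psi\big((r_{ig}r_{ih})_{i\le N}\big).$$

**Theorem 1.** *In this regression model, suppose that $G/\kappa\ge N^{3/2}+d^2$. There is $C_1\geq1$ such that*
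$$\{\mathbb E(\hat V-V)^2\}^{1/2}\le C\kappa\Big(\frac d{\sqrt{N\tau}}+\frac{e^{C_1\tau}}{\sqrt N}\Big).$$
*For sufficiently large $G/\kappa$, the minimax root mean squared error over all such models is of order*
$$\min\Big\{\kappa,\ \frac{s}{\sqrt{N\log(es/\kappa)}}\Big\}.$$

### 3.2 Estimation of the cross-gene covariances

In deconvolution, we remove the shared errors by taking contrasts between individuals. Clip the entries of each $\hat\beta_i$ to $[0,C_0]$. In block $I_a$, use these vectors in (2) to obtain $\hat c_i$ and $\hat q_a$. Put
$$r_a=\sum_{i\in I_a}\hat c_iy_i,\qquad \hat S=\frac1n\sum_a\hat q_a\hat q_a^\top .$$
With the true $c_i$, this contrast would have conditional mean zero and cross-gene covariance $\lambda_g\lambda_hq_a^\top\gamma_{gh}$. We therefore regress products of contrasts on $\hat q_a$, using $\Psi$ in place of the average:
$$\hat\gamma_{gh}=\hat S^{-1}\Big[\Psi\big((\hat q_{al}\,r_{ag}r_{ah})_{a\le n}\big)\Big]_{l=1}^D .\tag{4}$$

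### 3.3 Estimation of $\sigma^2$

For $g\ne h$, Lemma S2 shows that the covariance of $v^\top\phi_g(\beta_1)$ and $v^\top\phi_h(\beta_1)$ equals $F_{v,\beta_1}(\mu_g\mu_h^\top,\Gamma_{gh},\Gamma_{gh})$, where
$$F_{v,\beta}(P,\Gamma',\Gamma)=\Big\{\frac{M+1}{M}v^\top Pv+\frac{v^\top\Gamma'v}{M-1}\Big\}\beta^\top\Gamma\beta+\frac{(v^\top\Gamma'\beta)(v^\top\Gamma\beta)}{M(M-1)} .$$
The first $M_1\geq 2$ reference individuals give unbiased estimates of the first two arguments:
$$\hat P_{gh}=\frac{\sum_{j\ne j'\le M_1}z_{jg}z_{j'h}^\top}{M_1(M_1-1)},\qquad \tilde\Gamma_{gh}=\frac1{M_1}\sum_{j\le M_1}z_{jg}z_{jh}^\top-\hat P_{gh}.$$
Let $\hat v$ be the plug-in version of $v$, and define
$$\hat\sigma^2=\frac1G\sum_g\{\hat v^\top\phi_g(\hat\beta_1)\}^2+\frac1G\sum_{g\ne h}F_{\hat v,\hat\beta_1}(\hat P_{gh},\tilde\Gamma_{gh},\hat\Gamma_{gh}).\tag{5}$$

We use two versions.

- The *target version* has $M_1=M$, and $\hat\Gamma_{gh}$ is the matrix represented by (4).
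- The *reference version*, for $M\ge4$, has $M_1=\lfloor M/2\rfloor$. Here $\hat\Gamma_{gh}$ is the symmetrized sample cross-covariance of the remaining reference individuals.

## 4. Statistical inference for a single target individual

### 4.1 The minimax rate

**Theorem 2.** *Assume (3), and let $\nu$ be as in (1).*

*a. For $1\le\tau\le1+\log N$, the target version satisfies*
$$\frac{\hat\sigma^2}{\sigma^2}-1=O_p\Big(\frac d{\sqrt{N\tau}}+\frac{e^{C_1\tau}}{\sqrt N}\Big).$$
*The reference version has relative error $O_p(M^{-1/2})$. Consequently, relative error $O_p(\nu^{-1/2})$ is attainable.*

*b. There is $c>0$ such that*
$$\liminf\ \inf_{\tilde\sigma^2}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\Big|\frac{\tilde\sigma^2}{\sigma^2}-1\Big|>c\nu^{-1/2}\Big)\ge\frac13,$$
*where the infimum is over all estimators. This remains true if $U$ is known, $\Lambda=I$ and the noise is Gaussian.*

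The lower bound compares two explanations for extra spread in the estimated proportions. In one, the true proportions vary slightly more across individuals. In the other, many weak correlations make the estimates noisier. We construct networks for which the data cannot distinguish these explanations.

### 4.2 Confidence intervals

Let $z$ be the $1-\alpha/2$ normal quantile. An oracle that knows the variance would report $\hat p_{1k}\pm z\sigma/\sqrt G$.

**Theorem 3.** *Assume (3) and $d^4=o(G/\kappa)$.*

*a. If $\nu\to\infty$, then with the rate-optimal estimator of Theorem 2a, $\hat\sigma/\sigma=1+o_p(1)$ and*
$$\sup_{\mathbb P\in\mathcal P}\Big|\mathbb P\big(|\hat p_{1k}-p_{1k}|\le z\hat\sigma/\sqrt G\big)-(1-\alpha)\Big|\to0 .$$
*If $d=o(\sqrt{N\log N})$, the same holds for the target version with $\tau=1+(\log N)/(4C_1)$, which uses neither $s$ nor $\kappa$.*

*b. Suppose that $N\to\infty$ but $\nu$ stays bounded. Let $\hat h$ be any statistic with $\hat h\le\{1+o_p(1)\}z\sigma/\sqrt G$. Then*
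$$\limsup\ \inf_{\mathbb P\in\mathcal P}\ \mathbb P\big(|\hat p_{1k}-p_{1k}|\le\hat h\big)<1-\alpha .$$

For fixed $s$ and $M$, which is the regime of Xie, Gui and Wang (2022), a uniformly consistent standard error therefore exists if and only if $N\to\infty$.

**Remark 3.** Exact inference is possible when the network cannot be learned. Let a uniformly random matching join two sets of $m\asymp G$ Gaussian genes with correlation $1/2$. The mutual information between the matching and the data is $O(m(N+M))$. A fixed list of $Lm$ pairs contains $\epsilon m$ matched pairs with probability at most $(C_{L,\epsilon}/m)^{\epsilon m}$. By Fano's inequality, if $N+M=o(\log G)$, every data-driven list of $O(G)$ pairs contains a vanishing fraction of the edges. Theorem 3a still applies as long as $N\to\infty$.

## 5. Practical considerations

For fixed $K$, computing (5) takes $O((N+M)G^2)$ operations, the same order as a sample covariance matrix. The optimal choice $\tau=1+(\log d)/(2C_1)$ depends on $d$ and on the moment bounds. The choice $\tau=1$ loses only a factor $\sqrt{\log(ed)}$ in the rate.

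The estimate (5) can be negative, and the matrices that we invert can be singular. These events have vanishing probability under Theorem 3a, so any convention may be used for them. Our results are theoretical, and we have not studied finite-sample performance.

## 6. Discussion

A standard error is a sum over the gene network, and it can be estimated from less data than the network itself. In the terms of Remark 1, bulk samples suffice when typical correlations are much larger than $(N\log N)^{-1/2}$. Thresholding individual pairs works at the level $(\log G/N)^{1/2}$. When the variance comes from still weaker correlations, formula (1) shows that the effort should go into additional reference individuals.

Several restrictions remain. We have not optimized the exponents in (3). Compared with Xie, Gui and Wang (2022), we allow growing degree and an unknown graph. However, we assume bounded platform ratios, known reference scales, the covariance structure of Assumption 1, and no exceptional set of arbitrarily dependent genes. Theorem 3b concerns intervals of oracle length around MEAD, and does not rule out longer valid intervals.

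---

# Supplementary Materials

## S1. Proofs

Let $\mathcal E$ be the set of ordered pairs of genes that are equal or adjacent. Then $|\mathcal E|\le2Gs$, and the growth conditions imply $s\le G$.

Suppose that a centered vector $x$ with covariance $\Sigma$ satisfies Assumption 2b. Then
$$\|w^\top x\|_{L^4}\le C\sqrt\kappa\|w\|,\qquad \big\|\|Hx\|\big\|_{L^4}\le C\sqrt\kappa\|H\|_F,\qquad \|\Sigma\|_F^2\le C\kappa G .\tag{S1}$$
The first bound follows by taking $H=ww^\top$. The second follows by applying the first to the rows of $H$. The third is $\|\Sigma\|_F^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$. For a second such vector $x'$, independent of $x$,
$$\mathbb E(x^\top Hx')^2=\operatorname{tr}(\Sigma H\Sigma'H^\top)\le C\min\{\kappa^2\|H\|_F^2,\ \kappa G\|H\|_{\rm op}^2\}.\tag{S2}$$
In particular, a bounded linear combination of $K+1$ independent such vectors satisfies Assumption 2b with a larger constant.

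### S1.1 The product statistic

**Lemma S1.** *Let $(r_a,x_a,\hat q_a)\in\mathbb R^G\times\mathbb R^G\times\mathbb R$, $a\le n$, be independent, and let $q_a$ be real constants. Suppose that $G/\kappa\ge n^{3/2}$ and that the following hold.*

*(i) Each $x_a$ is centered and satisfies Assumption 2b with constant $C$. Its covariance $\Sigma_a$ vanishes outside $\mathcal E$.*

*(ii) $|q_a|$, $|\hat q_a|$ and $\|r_{ag}\|_{L^4}$ are at most $C$.*

*(iii) $\|r_{ag}-x_{ag}\|_{L^4}$ and $\|\hat q_a-q_a\|_{L^2}$ are at most $L\sqrt{\kappa/G}$.*

*(iv) The fixed matrix $\omega$ satisfies $\|\omega\|_F\le LG$, $\sum_{\mathcal E}\omega_{gh}^2\le L^2Gs$, and $\sum_{g,h}|\omega_{gh}|\Sigma_{a,gh}^2\le LG\kappa$ for all $a$.*

*Then, with $C_1\ge1$ independent of $L$,*
$$\Big\|\frac1G\sum_{g,h}\omega_{gh}\Big\{\Psi\big((\hat q_ar_{ag}r_{ah})_a\big)-\frac1n\sum_aq_a\Sigma_{a,gh}\Big\}\Big\|_{L^2}\le C_L\kappa\Big(\frac d{\sqrt{n\tau}}+\frac{e^{C_1\tau}}{\sqrt n}\Big).$$

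**Proof.** Put $W_a=\hat q_ar_ar_a^\top$ and $R_a=\mathbb EW_a-q_a\Sigma_a$. By (ii), $\mathbb EW_{a,gh}^2\le b$ for a constant $b\ge1$ that does not depend on $L$.

*Step 1: the effect of fitting.* Let $\rho=r_a-x_a$, so that $\big\|\|\rho\|\big\|_{L^4}\le L\sqrt\kappa$. We have
$$|r_a^\top Hr_a-x_a^\top Hx_a|\le\|\rho\|(\|Hx_a\|+\|H^\top x_a\|)+\|H\|_F\|\rho\|^2 .$$
By (i) and (S1), $\|r_a^\top Hr_a-\langle H,\Sigma_a\rangle\|_{L^2}\le C_L\kappa\|H\|_F$. Also $\|\hat q_a-q_a\|_{L^2}\|\Sigma_a\|_F\le C_L\kappa$. Hence
$$\|\langle H,W_a-q_a\Sigma_a\rangle\|_{L^2}\le C_L\kappa\|H\|_F\quad\text{for every }H.\tag{S3}$$
Taking $H=R_a$ gives the first bound below. Applying Cauchy–Schwarz entrywise with (ii) and (iii) gives the second:
$$\|R_a\|_F\le C_L\kappa,\qquad \max_{g,h}|R_{a,gh}|\le C_L\sqrt{\kappa/G}.\tag{S4}$$

*Step 2: variance.* Let $\Pi_{gh}^{(a)}=\prod_{a'\ne a}(1+\mathrm itW_{a',gh})$. Then $\mathbb E|\Pi^{(a)}_{gh}|^2\le(1+t^2b)^n\le e^{b\tau}$. Given the other matrices, the statistic is affine in $W_a$, with coefficients $\omega_{gh}(1-\operatorname{Re}\Pi^{(a)}_{gh})/(Gn)$. The Efron–Stein inequality and (S3) bound its variance by
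$$n\cdot\frac{C_L\kappa^2e^{b\tau}\|\omega\|_F^2}{G^2n^2}\le\frac{C_L\kappa^2e^{b\tau}}n .$$

*Step 3: bias outside $\mathcal E$.* For a fixed pair write $m_a=\mathbb EW_{a,gh}$. Then $m_a^2\le b$, and the expected product statistic is $\Psi(m)$. The function $f(u)=\prod_a(1+\mathrm ium_a)$ has odd imaginary part, and $|f'''(u)|\le(\sum_a|m_a|)^3e^{b\tau/2}$ on $[0,t]$. Taylor's theorem gives
$$|\Psi(m)|\le n\tau e^{b\tau/2}\Big(\frac1n\sum_a|m_a|\Big)^3 .$$
Outside $\mathcal E$ we have $m_a=R_{a,gh}$. By (S4), these pairs contribute at most
$$\frac{n\tau e^{b\tau/2}}G\cdot\frac{C_L\kappa}G\cdot\|\omega\|_F\max_a\|R_a\|_F\le\frac{C_L\kappa\tau e^{b\tau/2}}{\sqrt n}.$$

*Step 4: bias on $\mathcal E$.* Put $y=n^{-1}\sum_am_a^2\in[0,b]$. By convexity, $|f(t)|\le e^{\tau y/2}\le1+ye^{b\tau/2}$. Therefore
$$\Big|\Psi(m)-\frac1n\sum_aq_a\Sigma_{a,gh}\Big|\le\frac1n\sum_a|R_{a,gh}|+\frac{1+ye^{b\tau/2}}{\sqrt{n\tau}} .$$
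Moreover $y\le Cn^{-1}\sum_a\Sigma_{a,gh}^2+C_L\kappa/G$ and $\sum_{\mathcal E}|\omega_{gh}|\le2LGs$. By (iv) and (S4), these pairs contribute at most
$$C_L\Big(\kappa\sqrt{s/G}+\frac{s+\kappa e^{b\tau/2}}{\sqrt{n\tau}}\Big).$$
Finally, $\sqrt{s/G}\le\sqrt{d/n}\le d/\sqrt{n\tau}+\sqrt{\tau/n}$. Adding the three contributions proves the lemma. ∎

**Proof of the upper bound in Theorem 1.** We have $r_{ig}-\xi_{ig}=-\mu_g^\top\Omega^{-1}U^\top\xi_i/G$, whose $L^4$ norm is at most $C\sqrt{\kappa/G}$ by (S1). Apply Lemma S1 with $x_i=\xi_i$, $\hat q_i=q_i=1$ and $\omega=ww^\top$. The choice $\tau=1+(\log d)/(2C_1)$ gives $e^{C_1\tau}\le C\sqrt d$, and hence error at most $Cs/\sqrt{N\log(ed)}$. The estimator $0$ has error at most $C_0\kappa$. ∎

### S1.2 Proof of Theorem 2a

**Lemma S2.** *The variables $\psi_g=v^\top\phi_g(\beta_1)$ are centered and have bounded fourth moments. For $g\neq h$, $\operatorname{Cov}(\psi_g,\psi_h)=F_{v,\beta_1}(\mu_g\mu_h^\top,\Gamma_{gh},\Gamma_{gh})$.*

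**Proof.** Write $\beta=\beta_1$, $\eta_g=y_{1g}-\mu_g^\top\beta$ and $\bar e_g=M^{-1}\sum_je_{jg}$. Then
$$\phi_g(\beta)=\mu_g\eta_g-\mu_g\bar e_g^\top\beta+\bar e_g\eta_g-\frac{\sum_{j\ne j'}e_{jg}e_{j'g}^\top\beta}{M(M-1)} .$$
Each product involves independent centered factors, which gives the first claim. Terms of different types are uncorrelated, and $\operatorname{Cov}(\eta_g,\eta_h)=\beta^\top\Gamma_{gh}\beta$. Write $\Gamma^{xy}=x^\top\Gamma_{gh}y$ and $a_g=v^\top\mu_g$. The four types contribute
$$a_ga_h\Gamma^{\beta\beta},\qquad \frac{a_ga_h\Gamma^{\beta\beta}}M,\qquad \frac{\Gamma^{vv}\Gamma^{\beta\beta}}M,\qquad \frac{\Gamma^{vv}\Gamma^{\beta\beta}+(\Gamma^{v\beta})^2}{M(M-1)} .$$
Their sum is the stated expression. ∎

Put $\delta=\sqrt{\kappa/G}$. By (3) and $\tau\le1+\log N$,
$$d\delta\le C\min\{M^{-1/2},\ d/\sqrt{N\tau}\}.$$
So errors of order $\kappa d\delta$ are acceptable for both versions.

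*Step 1: preliminary estimates.* By (S1), (S2) and the independence of the $\lambda_g$, both $\hat\Omega$ and $\hat U^\top\Lambda U/G$ equal $\Omega+O_p(\delta)$. Also $\|\hat U\|_F=O_p(\sqrt G)$. Let $\mathcal F$ be generated by $\Lambda$ and the reference data. We have
$$\hat\beta_i-\beta_i=\hat\Omega^{-1}(\hat U^\top\Lambda U/G-\hat\Omega)\beta_i+\hat\Omega^{-1}\hat U^\top\xi_i/G .$$
Thus, on an $\mathcal F$-measurable event of probability arbitrarily close to one, the conditional $L^4$ norm of $\hat\beta_i-\beta_i$ is at most $L\delta$ for every $i$. Here $L$ depends only on that probability, $K$ and $C_0$.

Clipping preserves this bound, and the polynomials in (2) are bounded and Lipschitz on the clipping region. Consequently $\hat\beta_1-\beta_1$, $\hat v-v$ and $\hat S-S$ are $O_p(\delta)$.

*Step 2: the diagonal sum.* The first sum in (5) is a polynomial in $(\hat v,\hat\beta_1)$. Its coefficients are averages over genes of variables with bounded second moments. By Assumption 2a, they are within $O_p(\sqrt{s/G})$ of their means. This sum therefore equals $G^{-1}\sum_g\mathbb E\psi_g^2+O_p(d\delta)$.

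*Step 3: reduction of the off-diagonal sum.* Let $\omega_{gh}$ be a fixed entry of $\hat P_{gh}$, or a fixed entry of $\tilde\Gamma_{gh}$, and set $\omega_{gg}=0$. Then $\mathbb E\omega_{gh}^2\le C$. Define
$$\hat\Theta=\frac1G\sum_{g\ne h}\omega_{gh}\hat\gamma_{gh},\qquad \Theta=\frac1G\sum_{g\ne h}(\mathbb E\omega_{gh})\gamma_{gh}.$$
The second sum in (5) is a linear combination of the coordinates of finitely many such $\hat\Theta$, with coefficients polynomial in $(\hat v,\hat\beta_1)$. By Lemma S2, the off-diagonal part of $\sigma^2$ is the same combination of the $\Theta$, evaluated at $(v,\beta_1)$.

The operator norm bound in Assumption 2b and the bound $\sum_{g\neq h}\|\gamma_{gh}\|^2\le C\kappa G$ from (S1) give $\|\Theta\|\le C\kappa$. It thus suffices to bound $\hat\Theta-\Theta$.

Consider
$$\Theta_1=\frac1G\sum_{g\ne h}\omega_{gh}\lambda_g\lambda_h\gamma_{gh},\qquad \Theta_2=\frac1G\sum_{g\ne h}\omega_{gh}\gamma_{gh}.$$
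Both have mean $\Theta$. Only adjacent pairs contribute, and each summand is independent of all but $O(s^2)$ others. Their variances are at most $Cs^2\kappa/G$, so both equal $\Theta+O_p(\kappa d\delta)$.

*Step 4: the target version.* Condition on $\mathcal F$. For each $l\le D$, apply Lemma S1 with $x_a=\sum_{i\in I_a}c_i\xi_i$ and scalars $\hat q_{al}$, $q_{al}$. The blocks are independent, and (i) and (ii) hold. Since $\sum_{i\in I_a}c_i\beta_i=0$,
$$r_{ag}-x_{ag}=\sum_{i\in I_a}(\hat c_i-c_i)y_{ig}.$$
The cofactor $\hat c_i$ does not involve individual $i$, so it is conditionally independent of $y_i$. Step 1 then gives (iii).

For $g\ne h$ we have $\Sigma_{a,gh}=\lambda_g\lambda_hq_a^\top\gamma_{gh}$, whose square is at most $C\|\gamma_{gh}\|^2$. By Markov's inequality, (iv) holds with probability arbitrarily close to one when $L$ is large. The lemma yields
$$\hat S\hat\Theta=S\Theta_1+\kappa\,O_p\big(d/\sqrt{N\tau}+e^{C_1\tau}/\sqrt N\big).$$
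Assumption 3c and Steps 1 and 3 give the same bound for $\hat\Theta-\Theta$.

*Step 5: the reference version.* Now $\hat\gamma$ is independent of $\omega$. The sample covariance of $M'=M-M_1$ centered independent vectors $x_j$ is
$$\frac1{M'}\sum_jx_jx_j^\top-\frac1{M'(M'-1)}\sum_{j\ne j'}x_jx_{j'}^\top .$$
Given $\omega$, the vector $\hat\Theta$ has mean $\Theta_2$. By Assumption 2b and (S2), its variance is at most $C\kappa^2\|\omega\|_F^2/(MG^2)$. So $\hat\Theta-\Theta=O_p(\kappa M^{-1/2})$.

Dividing by $\sigma^2\ge\kappa/C_0$ proves both bounds.

It remains to attain $\nu^{-1/2}$. If $N\log(ed)/d^2\ge M$, then $d\le N$, and we use the target version with $\tau=1+(\log d)/(2C_1)$. Otherwise we use the reference version if $M\ge4$, and the constant $\kappa$ if $M<4$. ∎

### S1.3 Two indistinguishable networks

Constants in this subsection are absolute.

**Lemma S3.** *For each integer $j_0\ge1$ there is a random variable $X\in[-1,1]$ such that $c/j_0\le\mathbb EX\le\mathbb E|X|\le C/j_0$, and $\mathbb EX^j=0$ for all odd $j$ with $3\le j\le j_0$.*

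**Proof.** Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Let $J(u)=\sum_{j\in\mathbb Z}\chi(j/j_0)e^{\mathrm iju}$. Poisson summation gives $|J'(u)|\le Cj_0^2(1+j_0|u|)^{-3}$ on $[-\pi,\pi]$. Hence $\int|J'|\le Cj_0$ and $\int|uJ'(u)|\,du\le C$. The Fourier coefficient of order $j_0$ gives $\int|J'|\ge2\pi j_0$.

For a trigonometric polynomial $f$ of degree at most $j_0$,
$$-\int fJ'=\int f'J=2\pi f'(0).$$
Draw $u$ with density proportional to $|J'|$, and put $X=-\operatorname{sign}(J'(u))\sin u$. Taking $f=\sin^j$ shows that $\mathbb EX^j=2\pi\,1\{j=1\}/\int|J'|$ for odd $j\le j_0$. Finally, $\mathbb E|X|\le\mathbb E|u|\le C/j_0$. ∎

**Lemma S4.** *Let $\epsilon>0$ be smaller than an absolute constant. Let $d\ge1$, $n\ge d^2/\log(ed)$ and $m\ge1/\epsilon$ be integers, and put $\Delta=d/\sqrt{n\log(ed)}$. There are a random symmetric $m\times m$ matrix $A$ and a random number $\upsilon\in[0,C\epsilon^2\Delta]$ with the following properties.*

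*a. $A$ has zero diagonal, at most $d$ non-zero entries per row, and absolute row sums at most $1/4$.*

*b. The mixtures $\mathbb E\,\mathcal N(0,I+A)^{\otimes n}$ and $\mathbb E\,\mathcal N(0,I-A+\upsilon\mathbf 1\mathbf 1^\top/m)^{\otimes n}$ have total variation distance at most $C\epsilon(1/d+d/\sqrt m)$.*

*c. With probability at least $1-C\sqrt{\epsilon/d}-C/(\epsilon m)$,*
$$\mathbf 1^\top A\mathbf 1/m\ge c\epsilon^2\Delta,\qquad \|A\|_F^2/m\le\epsilon^{5/2}\Delta .$$

**Proof.** *Construction.* Put $\ell=\log(ed)$, $j_0=\lceil\ell\rceil$ and $\theta_*=\epsilon\sqrt{\ell/n}$. Then $\Delta\le1$ and $\theta_*\le\epsilon\ell/d\le\min(\epsilon,2\epsilon/\sqrt d)$. Let $\theta=\theta_*X$, with $X$ from Lemma S3, so that
$$\bar\theta:=\mathbb E\theta\asymp\mathbb E|\theta|\asymp\epsilon\Delta/d .$$

Take $T=\lceil\epsilon dm\rceil$ independent *slots*. Each is active with probability $1/2$. Independently of this, it carries a uniform pair $\{g,h\}$ of distinct vertices and an independent copy of $\theta$.

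Call a vertex *overloaded* if it lies in more than $d$ active slots, or if the absolute weights of these slots sum to more than $1/4$. An active slot is *retained* if neither endpoint is overloaded. Let $B_{gh}$ have ones in positions $(g,h)$ and $(h,g)$ and zeros elsewhere. Define $A$ as the sum of $\theta B_{gh}$ over the retained slots. This gives part a.

Put $\eta=2\bar\theta/\binom m2$, and let $\upsilon$ be $\eta m$ times the number of inactive slots. Then $\upsilon\le C\epsilon^2\Delta$.

*Few slots are discarded.* Fix a slot. Call a vertex *crowded* if it lies in at least $d$ other active slots, or if their absolute weights sum to more than $1/8$. If the fixed slot is active and neither endpoint is crowded, it is retained.

Each slot is active at a given vertex with probability $1/m$. The expected absolute weight at a vertex is therefore at most $C\epsilon^2$. A union bound for the count, and a Chernoff bound with parameter $1/\theta_*$ for the weight, give
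$$\pi_0:=\mathbb P(\text{a given vertex is crowded})\le(2e\epsilon)^d+e^{-1/(16\theta_*)}\le C\epsilon d^{-6}.\tag{S5}$$

*Proof of b.* The two covariance matrices are built from $I$ by different rules.

- Under rule 1, a retained slot adds $\theta B_{gh}$ and an inactive slot adds nothing.
- Under rule 0, a retained slot adds $-\theta B_{gh}$ and an inactive slot adds $\eta\mathbf 1\mathbf 1^\top$.

We switch the rule one slot at a time. Condition on all the other slots, and let $\Sigma_*\succeq\frac34I$ be the covariance they would produce alone. If the current slot is active but discarded, its rule is irrelevant. If it is inactive or retained, it does not affect which other slots are retained.

The difference between the two conditional laws is therefore the convolution of $\mathcal N(0,\Sigma_*-\frac12I)^{\otimes n}$ with a signed measure. The density of this measure relative to $\mathcal N(0,\frac12I)^{\otimes n}$ is
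$$\frac12\Big\{\binom m2^{-1}\sum_{g<h}\mathbb E_\theta\big[1\{\text{retained}\}(f^{gh}_\theta-f^{gh}_{-\theta})\big]-(f_*-1)\Big\}.\tag{S6}$$
Here $f_\theta^{gh}$ and $f_*$ are the density ratios for the covariances $\frac12I+\theta B_{gh}$ and $\frac12I+\eta\mathbf 1\mathbf 1^\top$. Convolution does not increase total variation, so it suffices to bound the $L^2$ norm of (S6).

Let $x_g\in\mathbb R^n$ be the standardized observations at vertex $g$, and let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^n$. Mehler's formula states that
$$f_\theta^{gh}=\sum_{j\ge0}(2\theta)^j\mathcal H_j^{gh},\qquad \mathcal H_j^{gh}=\sum_{|\alpha|=j}h_\alpha(x_g)h_\alpha(x_h).$$
For $j\ge1$ these functions are orthogonal across degrees and across pairs. We have $\mathcal H_1^{gh}=x_g^\top x_h$ and $\|\mathcal H_j^{gh}\|^2=\binom{n+j-1}j$. If $8e^5\epsilon^2\le1$, then
$$\sum_{j\ge0}e^{5j}(2\theta_*)^{2j}\binom{n+j-1}j=(1-4e^5\theta_*^2)^{-n}\le ed .$$
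Together with Lemma S3, this gives
$$\|f_{\pm\theta}^{gh}\|^2\le ed,\qquad \big\|\mathbb E_\theta(f^{gh}_\theta-f^{gh}_{-\theta})-4\bar\theta\,x_g^\top x_h\big\|\le2(ed)^{-2}.$$

Suppose there are $m_c$ crowded vertices. Removing the indicator from (S6) changes at most $mm_c$ orthogonal terms. The change has norm at most $C\sqrt{dmm_c}/m^2$. By (S5), its expectation over the other slots is at most $Cd^{-2}/m$. Once the indicator is removed, orthogonality shows that the average over pairs is within $Cd^{-2}/m$ of
$$2\eta\sum_{g<h}x_g^\top x_h .\tag{S7}$$

Next, $f_*$ is the density ratio of $\mathcal N(0,(1+u)I_n)$ to $\mathcal N(0,I_n)$ at $\bar x=m^{-1/2}\sum_gx_g$, where $u=2\eta m$. Note that $nu^2\le Cm^{-2}$. The Hermite component of $f_*$ of degree two is
$$\frac u2(\|\bar x\|^2-n)=2\eta\sum_{g<h}x_g^\top x_h+\eta\sum_g(\|x_g\|^2-n).$$
The last term has norm $\eta\sqrt{2mn}\le Cm^{-3/2}$. The higher components have total squared norm $(1-u^2)^{-n/2}-1-nu^2/2\le Cm^{-4}$. So $f_*-1$ is within $Cm^{-3/2}$ of (S7).

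The two copies of (S7) cancel in (S6). Each switch costs at most $C(d^{-2}m^{-1}+m^{-3/2})$ in total variation. Summing over the $T\le2\epsilon dm$ slots proves b.

*Proof of c.* The sum of the active weights has mean $T\bar\theta/2$ and variance at most $T\theta_*\mathbb E|\theta|\le CT\ell\bar\theta^2$. It is at least $T\bar\theta/4$, except with probability $C\ell/T\le C/(\epsilon m)$.

The absolute weights of the discarded slots have expected sum at most $CT\bar\theta\pi_0$. Their sum is at most $T\bar\theta/8$, except with probability $C\pi_0$. Outside these two events, $\mathbf 1^\top A\mathbf 1\ge T\bar\theta/4\ge c\epsilon^2\Delta m$.

Finally, allowing for repeated pairs,
$$\mathbb E\|A\|_F^2\le2T\,\mathbb E\theta^2+2T^2(\mathbb E|\theta|)^2\Big/\binom m2\le Cm\epsilon^2\Delta\Big(\frac\epsilon{\sqrt d}+\frac{\epsilon^2}m\Big).$$
Markov's inequality completes the proof. ∎

### S1.4 Proofs of the lower bounds in Theorems 1 and 2

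Put
$$\kappa'=\max(1,\lfloor\kappa/2\rfloor),\qquad d'=\lfloor(s+1)/\kappa'\rfloor-1,\qquad m=\lfloor G/(K\kappa')\rfloor .$$
Then $\kappa'\asymp\kappa$, $\max(1,d/2)\le d'\le8d$ and $m\ge cd'^2$. We use Lemma S4 with degree $d'$ and a small fixed $\epsilon$. The distance in its part b is then at most $C\epsilon$.

Let the first group of genes have size $m\kappa'$, and divide the other genes evenly into $K-1$ groups. Set $\mu_g=u_1+u_2$ in group 1, $\mu_g=u_1$ in group 2, and $\mu_g=u_j$ in group $j\ge3$. With $\Lambda=I$, Assumption 3a holds.

Let $\mathsf R:\mathbb R^m\to\mathbb R^G$ copy each coordinate to $\kappa'$ genes of group 1 and put zeros elsewhere. Then $\mathsf R\mathbf 1=Uu_2$. If $\zeta\sim\mathcal N(0,I\pm A)$, then $\mathsf R\zeta$ has a dependency graph of degree at most $\kappa'(d'+1)-1\le s$. Its covariance has operator norm at most $\frac54\kappa'$. Being Gaussian, it satisfies Assumption 2b.

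Given $(A,\upsilon)$, a sample from the second mixture in Lemma S4 can be written as
$$x_i=\zeta_i+\delta_i\mathbf 1,\qquad \zeta_i\sim\mathcal N(0,I-A),\quad\delta_i\sim\mathcal N(0,\upsilon/m),$$
with all these variables independent.

**Theorem 1.** Take $n=\max\{N,\lceil d'^2/\log(ed')\rceil\}$, so that $\kappa\Delta$ has the claimed order. Let $y_i=\mathsf Rx_i$ and $w=\mathsf R\mathbf 1$. Both mixtures are supported on the model, because the shift is absorbed by $\beta_i=\delta_iu_2$. The two values of the estimand are
$$V=\frac{\kappa'^2}G(m\pm\mathbf 1^\top A\mathbf 1).$$
On the event of Lemma S4c, they lie on opposite sides of $\kappa'^2m/G$, at distance at least $c\epsilon^2\kappa\Delta$ from it.

Comparing any estimator with $\kappa'^2m/G$ gives a test whose two error probabilities sum to at least $1-C\epsilon$. For small $\epsilon$ and large $m$, the estimator therefore errs by at least $c\epsilon^2\kappa\Delta$, with probability at least $1/3$, under some member of the model. ∎

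**Theorem 2b.** Take $n=\max\{N+M,\lceil Md'^2/\log(ed')\rceil\}$ in Lemma S4. Then $\Delta\asymp\nu^{-1/2}$ and $M\Delta^2\le1$.

By Remark 2, there are $D$ tuples in the open simplex whose matrices $Q$ are linearly independent. Cycling through them gives vectors $\beta_i^0$ that satisfy Assumptions 3b and 3c with room to spare. Define
$$y_i=U\beta_i^0+\beta_{i1}^0\,\mathsf Rx_i,\qquad Z_j=U+\mathsf Rx_{N+j}u_1^\top .$$
Let $\mathbb P_1$ and $\mathbb P_0'$ be the laws of these data under the first and second mixtures. Let $\mathbb P_0$ be obtained from $\mathbb P_0'$ by setting $\delta_1$ and $\delta_{N+1},\dots,\delta_{N+M}$ to zero.

Each of these $M+1$ shifts multiplies the variance in one whitened direction by $1+\upsilon'$, where $\upsilon'=\upsilon\mathbf 1^\top(I-A)^{-1}\mathbf 1/m\le C\epsilon^2\Delta$. By joint convexity of the $\chi^2$ divergence,
$$\chi^2(\mathbb P_0'\,\|\,\mathbb P_0)\le\mathbb E(1-\upsilon'^2)^{-(M+1)/2}-1\le C\epsilon^4 .\tag{S8}$$
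Hence $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $C\epsilon$.

Under $\mathbb P_0$, the remaining shifts are absorbed by $\beta_i=\beta_i^0+\beta_{i1}^0\delta_iu_2$. This leaves $\beta_{i1}$ unchanged, so Assumption 1 holds with each $\Gamma_{gh}$ a multiple of $u_1u_1^\top$. Also $\max_i|\delta_i|=O_p(\sqrt{\log(eN)/m})=o_p(1)$, so Assumption 3 holds with probability tending to one.

The vectors $\beta_1$ and $v$ are the same under both laws. Put $a=v^\top(u_1+u_2)$. Since $\Omega u_2=(m\kappa'/G)(u_1+u_2)$,
$$a=\frac G{m\kappa'}\big(1\{k=2\}-p_{1k}\big),$$
which is bounded away from zero. The expansion in the proof of Lemma S2 gives
$$\sigma^2=\frac{\kappa'^2m\beta_{11}^2}G\Big\{\frac{M+1}Ma^2\Big(1\pm\frac{\mathbf 1^\top A\mathbf 1}m\Big)+\frac{(M+1)v_1^2}{M(M-1)}\Big(1+\frac{\|A\|_F^2}m\Big)\Big\},$$
with the plus sign under $\mathbb P_1$ and the minus sign under $\mathbb P_0$. In particular $\sigma^2\asymp\kappa$, so Assumption 4 holds.

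Let $\sigma_0^2$ be the value at $A=0$. For small $\epsilon$, the event of Lemma S4c implies
$$\sigma^2\ge\sigma_0^2(1+c\epsilon^2\Delta)\ \text{ under }\mathbb P_1,\qquad \sigma^2\le\sigma_0^2(1-c\epsilon^2\Delta)\ \text{ under }\mathbb P_0 .\tag{S9}$$
Comparing an estimator with $\sigma_0^2$, as in the previous proof, gives the result. ∎

### S1.5 Proof of Theorem 3

We use Theorem 3.6 of Ross (2011). Let centered variables $X_g$ have a dependency graph of degree at most $s$, and let $B^2=\operatorname{Var}(\sum_gX_g)$. The Wasserstein distance from $\sum_gX_g/B$ to $\mathcal N(0,1)$ is at most an absolute constant times
$$\frac{(s+1)^2}{B^3}\sum_g\mathbb E|X_g|^3+\frac{(s+1)^{3/2}}{B^2}\Big(\sum_g\mathbb EX_g^4\Big)^{1/2}.$$
For $X_g=\psi_g$ we have $B^2=G\sigma^2\ge G\kappa/C_0$. The bound is then at most $Cd^2\sqrt{\kappa/G}$, which tends to zero.

We have $\hat\beta_1-\beta_1=\hat\Omega^{-1}G^{-1}\sum_g\phi_g(\beta_1)$. Step 1 of Section S1.2 and a Taylor expansion give
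$$\hat p_{1k}-p_{1k}=\frac1G\sum_g\psi_g+O_p(\kappa/G).$$
Therefore, uniformly over $\mathcal P$,
$$\sqrt G(\hat p_{1k}-p_{1k})/\sigma\ \xrightarrow{d}\ \mathcal N(0,1).\tag{S10}$$

Part a follows from (S10) and Theorem 2a. For $\tau=1+(\log N)/(4C_1)$, the relative error is $O_p(d/\sqrt{N\log N}+N^{-1/4})$, which gives its last claim.

For part b, the hypotheses force $d\to\infty$ and $\Delta\ge c$. They also give $d/\sqrt m\to0$. In Section S1.4, the distance between $\mathbb P_1$ and $\mathbb P_0'$ then tends to zero, and (S9) holds with probability tending to one. Choose a fixed $\delta>0$ such that (S9) implies $\sigma\ge(1+2\delta)\sigma_0$ under $\mathbb P_1$.

Under $\mathbb P_0$ we have $\sigma\le\sigma_0$ with probability tending to one. The length condition therefore gives
$$\mathbb P_0\big(\sqrt G\,\hat h>(1+\delta)z\sigma_0\big)\to0 .$$
By (S8) and Cauchy–Schwarz, the same holds under $\mathbb P_0'$, and hence under $\mathbb P_1$. With $\Phi$ the standard normal distribution function, (S10) now gives
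$$\limsup\ \mathbb P_1\big(|\hat p_{1k}-p_{1k}|\le\hat h\big)\le2\Phi\Big(z\,\frac{1+\delta}{1+2\delta}\Big)-1<1-\alpha .$$
Since $\mathbb P_1$ is a mixture of members of $\mathcal P$, the worst-case coverage is no larger. ∎
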